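# A short proof of the lower semi-continuity of the Pareto solution map in quasiconvex semi-infinite vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuong (2012) proved that the Pareto solution map of a finite-dimensional semi-infinite vector optimization problem with continuous quasiconvex data is lower semi-continuous under functional perturbations, provided that the feasible set map is lower semi-continuous and each Pareto solution is the only minimizer of its associated scalarization. We give a short, direct and self-contained proof of this theorem under the same assumptions. The argument rests on the fact that a convex set which meets a ball, but not its boundary, lies inside the ball.

*Keywords:* Semi-infinite vector optimization; Cone-quasiconvexity; Pareto solution map; Lower semi-continuity; Sections

## 1. Introduction

Let $\mathbb R^m$ be ordered by a closed convex pointed cone $K$ with nonempty interior, so that $y\preceq_K y'$ means $y'-y\in K$. A function $f:\mathbb R^n\to\mathbb R^m$ is *$K$-quasiconvex* if the set $\{x\mid f(x)\preceq_K y\}$ is convex for every $y\in\mathbb R^m$. For an arbitrary index set $T$, we study the problem

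$$\min\nolimits_K f(x)\quad\text{s.t. } g(x,t)\le 0\quad\forall t\in T. \tag{1.1}$$

Its parameter ranges over the set $P$ of all pairs $(f,g)$ in which $f$ is continuous and $K$-quasiconvex and each $g(\cdot,t):\mathbb R^n\to\mathbb R$ is continuous and quasiconvex. We write $q=(f_q,g_q)$ for a general element of $P$ and

$$C(q):=\{x\in\mathbb R^n\mid g_q(x,t)\le0\ \ \forall t\in T\}$$

for its feasible set. A point $w\in C(q)$ is an *efficient* (or *Pareto*) *solution* if every $x\in C(q)$ with $f_q(x)\preceq_K f_q(w)$ satisfies $f_q(x)=f_q(w)$. These points form the set $\mathcal S(q)$, and $\mathcal S:P\rightrightarrows\mathbb R^n$ is the *Pareto solution map*.

The semi-continuity of $\mathcal S$ was studied by Todorov [14] for linear problems, by Chuong, Huy and Yao [4] under compact constraints, and by Fan, Cheng and Wang [7] for convex problems without compact constraints. Chuong [3, Theorem 3.1] treated quasiconvex data and arbitrary $T$. He showed that $\mathcal S$ is lower semi-continuous at $p$ if $C$ is lower semi-continuous at $p$ and each point of $\mathcal S(p)$ is the unique minimizer of an associated scalar problem. His proof is by contradiction. A second contradiction argument, with two cases, produces sequences of dominated and dominating points. The dominating sequence is then analyzed in two further cases, according to whether it is bounded. Related convergence results for convex and quasiconvex problems with bounded level sets are due to Lucchetti and Miglierina [11] and to Crespi, Papalia and Rocca [5].

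Our goal is a simpler proof of Chuong's theorem in its full generality. Take a ball around an efficient solution, and a feasible point $v$ of a nearby problem, close to the centre. The feasible points of that problem which are at least as good as $v$ form a convex set. This set misses the boundary sphere, so it lies inside the ball, and one minimization over it gives an efficient solution. The proof needs no case distinction, recession direction, scalarization theorem or earlier stability result. Apart from elementary topology, it uses only the bipolar theorem for cones.

The ingredients are classical, and the contribution is the short proof that they give together. The use of convexity or connectedness to confine perturbed sets to a bounded region goes back to scalar parametric optimization; see Dantzig, Folkman and Shapiro [6], Hogan [9], Bank et al. [1], and also [12, Chapter 4] and [8, Section 6.1]. Passing from an approximating feasible point to an efficient point that dominates it is the idea behind the lower semi-continuity results of Tanino and Sawaragi [13]. Minimizing a strictly positive functional over the points dominating a given one is a standard existence argument [2,10]. Chuong's proof also uses a set of dominating points, truncated by a ball, and uses convex combinations in its unbounded case.

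Section 2 fixes the notation and proves two elementary lemmas. Section 3 contains the proof of the theorem, followed by a corollary, a remark and two examples.

## 2. Preliminaries and auxiliary results

A multifunction $F:X\rightrightarrows Y$ between metric spaces is *closed* if its graph $\operatorname{gph}F$ is closed. It is *lower semi-continuous* (lsc) at $x_0$ if every open set that meets $F(x_0)$ also meets $F(x)$ for all $x$ near $x_0$.

We use the metric of [3]. For continuous functions $\varphi,\psi$ on $\mathbb R^n$ with values in the same Euclidean space, put

$$\rho_r(\varphi,\psi):=\max_{\|x\|\le r}\|\varphi(x)-\psi(x)\|,\qquad \rho(\varphi,\psi):=\sum_{r=1}^\infty\frac1{2^r}\,\frac{\rho_r(\varphi,\psi)}{1+\rho_r(\varphi,\psi)},$$

and for $q,q'\in P$ put

$$d(q,q'):=\max\Big\{\rho(f_q,f_{q'}),\ \sup_{t\in T}\rho\big(g_q(\cdot,t),g_{q'}(\cdot,t)\big)\Big\}.$$

Since $\rho_r/(1+\rho_r)\le2^r\rho$, convergence $q_k\to q$ implies that $f_{q_k}\to f_q$ and $g_{q_k}(\cdot,t)\to g_q(\cdot,t)$ uniformly on bounded sets, the latter also uniformly in $t$.

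For $q\in P$ and $v\in\mathbb R^n$, define the *section*

$$L(q,v):=\{x\in C(q)\mid f_q(x)\preceq_K f_q(v)\}.$$

**Lemma 2.1.** *The multifunction $L:P\times\mathbb R^n\rightrightarrows\mathbb R^n$ is closed and has convex values.*

**Proof.** The set $L(q,v)$ is an intersection of sublevel sets of $f_q$ and of the functions $g_q(\cdot,t)$, all of which are convex. Let $(q_k,v_k,x_k)\to(q,v,x)$ with $x_k\in L(q_k,v_k)$, that is,

$$f_{q_k}(v_k)-f_{q_k}(x_k)\in K,\qquad g_{q_k}(x_k,t)\le0\quad\forall t\in T.$$

The data converge uniformly on bounded sets, their limits are continuous, and $K$ is closed. Both relations therefore pass to the limit, giving $x\in L(q,v)$. $\square$

**Lemma 2.2.** *If $L(q,v)$ is nonempty and compact, then it meets $\mathcal S(q)$.*

**Proof.** Let $K^*:=\{\eta\mid\langle\eta,y\rangle\ge0\ \forall y\in K\}$. By the bipolar theorem $K^{**}=K$, a vector orthogonal to $K^*$ lies in $K\cap(-K)=\{0\}$. So $K^*$ contains a basis of $\mathbb R^m$, and the sum $\xi$ of this basis satisfies $\langle\xi,y\rangle>0$ for all $y\in K\setminus\{0\}$.

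Let $w$ minimize $\langle\xi,f_q(\cdot)\rangle$ over $L(q,v)$. If $x\in C(q)$ and $f_q(x)\preceq_K f_q(w)$, then $x\in L(q,v)$ by transitivity. The vector $y:=f_q(w)-f_q(x)\in K$ thus satisfies $\langle\xi,y\rangle\le0$, so $y=0$. Hence $w\in\mathcal S(q)$. $\square$

Finally, fix $e\in\operatorname{int}K$. The scalarizing function in the statement of the theorem is

$$h_{e,a}(y):=\min\{s\in\mathbb R\mid y\in a+se-K\},\qquad a,y\in\mathbb R^m;$$

see [10]. The proof of the theorem uses none of its properties.

## 3. Lower semi-continuity of the Pareto solution map

**Theorem 3.1** (Chuong [3, Theorem 3.1]). *Let $p=(f,g)\in P$, and assume that*

(i) *$C$ is lsc at $p$;*

(ii) *$\operatorname{argmin}\{h_{e,f(\bar x)}\circ f(x)\mid x\in C(p)\}=\{\bar x\}$ for every $\bar x\in\mathcal S(p)$.*

*Then $\mathcal S$ is lsc at $p$.*

**Proof.** Let $\bar x\in\mathcal S(p)$ and let $B$ be an open ball centred at $\bar x$, with boundary $\partial B$. We must show that $\mathcal S(q)$ meets $B$ for all $q$ near $p$.

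Any $x\in L(p,\bar x)$ satisfies $f(x)=f(\bar x)$ because $\bar x$ is efficient, and hence $x=\bar x$ by (ii). The compact set $\{(p,\bar x)\}\times\partial B$ is thus disjoint from the closed set $\operatorname{gph}L$ (Lemma 2.1), so the two are at positive distance. Consequently, there are open neighborhoods $U$ of $p$ and $V\subset B$ of $\bar x$ such that

$$L(q,v)\cap\partial B=\emptyset\qquad\forall q\in U,\ \forall v\in V. \tag{3.1}$$

By (i), for every $q\in U$ close enough to $p$ we can choose $v\in V\cap C(q)$. The closed convex set $L(q,v)$ contains the point $v\in B$ and misses $\partial B$. It therefore lies in $B$ and is compact. By Lemma 2.2 it contains a point of $\mathcal S(q)$, and this point is in $B$. $\square$

For completeness we include the Slater-type consequence. The verification of (i) below is the one given in [3].

**Corollary 3.2** ([3, Corollary 3.2]). *Let $p=(f,g)\in P$ satisfy* (ii), *and put $G:=\sup_{t\in T}g(\cdot,t)$. If $G$ is negative at some point and all its local minimizers are global, then $\mathcal S$ is lsc at $p$.*

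**Proof.** Let an open set $V$ contain a point $x\in C(p)$. Either $G(x)<0$, or $G(x)=0$ and $x$ is not a local minimizer of $G$. In both cases $G(v)<0$ for some $v\in V$. As $q\to p$ we have $g_q(v,t)\to g(v,t)$ uniformly in $t$, so $v\in C(q)$ for $q$ near $p$. Thus (i) holds and Theorem 3.1 applies. $\square$

**Remark 3.3.** (a) We have $h_{e,a}(a)=0$, and $h_{e,a}(y)\le0$ exactly when $y\preceq_K a$. So the equality in (ii) is equivalent to $L(p,\bar x)=\{\bar x\}$. If (ii) is stated in this form, the proof also covers closed convex pointed cones with empty interior.

(b) The proof treats one solution at a time. If (i) holds and $L(p,\bar x)=\{\bar x\}$ for a particular $\bar x\in\mathcal S(p)$, then every neighborhood of this $\bar x$ meets $\mathcal S(q)$ for $q$ near $p$.

(c) Quasiconvexity is needed only to pass from (3.1) to $L(q,v)\subset B$, and connectedness of $L(q,v)$ suffices for that step. The theorem therefore remains true when $P$ is replaced by any class of continuous data, with the metric $d$, whose sections are all connected.

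Examples showing that neither (i) nor (ii) can be dropped are given in [3]. The two below illustrate parts (c) and (b) of the remark. In both, $n=1$ and $g\equiv-1$, so every point is feasible and (i) holds at $p=(f,g)$.

**Example 3.4.** It is not enough for the sections of the unperturbed problem to be connected. Let $K=\mathbb R_+$, $f(x)=x^2$ and $f_k(x)=x^2-x^4/k$. Then $\mathcal S(p)=\{0\}$ and (ii) holds. The pairs $p_k=(f_k,g)$, which lie outside $P$, converge to $p$ in the metric $d$. The section

$$L(p_k,0)=\{0\}\cup\{x\mid |x|\ge\sqrt k\}$$

is disconnected, and $\mathcal S(p_k)=\emptyset$ because $f_k$ is unbounded below.

**Example 3.5.** Let $K=\mathbb R^2_+$ and $f(x)=(x^+,-x^+)$, where $x^\pm:=\max\{\pm x,0\}$. Both components are monotone, so $p\in P$. Here $\mathcal S(p)=\mathbb R$, and $L(p,\bar x)=\{\bar x\}$ exactly when $\bar x>0$. Although (ii) fails, Remark 3.3(b) shows that every positive solution is approximated by solutions of nearby problems in $P$.

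The negative solutions do not have this property. The function $f_k(x)=f(x)+k^{-1}(x^-,x^-)$ has a convex first component and a decreasing second component. Hence $p_k=(f_k,g)\in P$ and $p_k\to p$, while $\mathcal S(p_k)=[0,\infty)$ for every $k$.

## References

[1] B. Bank, J. Guddat, D. Klatte, B. Kummer, K. Tammer, Non-Linear Parametric Optimization, Akademie-Verlag, Berlin, 1982.

[2] H.P. Benson, Existence of efficient solutions for vector maximization problems, J. Optim. Theory Appl. 26 (1978) 569–580.

[3] T.D. Chuong, Lower semi-continuity of the Pareto solution map in quasiconvex semi-infinite vector optimization, J. Math. Anal. Appl. 388 (2012) 443–450.

[4] T.D. Chuong, N.Q. Huy, J.-C. Yao, Stability of semi-infinite vector optimization problems under functional perturbations, J. Global Optim. 45 (2009) 583–595.

[5] G.P. Crespi, M. Papalia, M. Rocca, Extended well-posedness of quasiconvex vector optimization problems, J. Optim. Theory Appl. 141 (2009) 285–297.

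[6] G.B. Dantzig, J. Folkman, N. Shapiro, On the continuity of the minimum set of a continuous function, J. Math. Anal. Appl. 17 (1967) 519–548.

[7] X. Fan, C. Cheng, H. Wang, Stability of semi-infinite vector optimization problems without compact constraints, Nonlinear Anal. 74 (2011) 2087–2093.

[8] V.T. Hieu, E.A.S. Köbis, M.A. Köbis, P.H. Schmölling, Unboundedness of the images of set-valued mappings having closed graphs: Application to vector optimization, arXiv:2312.14783.

[9] W.W. Hogan, Point-to-set maps in mathematical programming, SIAM Rev. 15 (1973) 591–603.

[10] D.T. Luc, Theory of Vector Optimization, Lecture Notes in Econom. and Math. Systems, vol. 319, Springer, Berlin, 1989.

[11] R. Lucchetti, E. Miglierina, Stability for convex vector optimization problems, Optimization 53 (2004) 517–528.

[12] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

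[13] T. Tanino, Y. Sawaragi, Stability of nondominated solutions in multicriteria decision-making, J. Optim. Theory Appl. 30 (1980) 229–253.

[14] M.I. Todorov, Kuratowski convergence of the efficient sets in the parametric linear vector semi-infinite optimization, European J. Oper. Res. 94 (1996) 610–617.
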